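# Scheduling a furnace with thermal memory: block structure, an approximation scheme and hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-aware scheduling usually charges each idle period by a function of its length. This presumes that the machine forgets its past whenever it processes a task, but the walls of a furnace store heat. This article minimises the total energy for tasks with release times, deadlines and a fixed order, on a furnace described by an arbitrary linear thermal network. A single heater acts on the chamber, and its power is assumed to exceed the power needed to hold the operating temperature against cold walls.

We give a deterministic $(1+\varepsilon)$-approximation algorithm with running time $N^{O(1)}2^{O(\log^3(\gamma/\varepsilon))}$. Here $N$ is the input length and $\gamma$ measures the reserve of the heater; $\gamma\le2$ if the heater has at least twice the holding power. The size of the network enters only through $N$. We also prove that the problem is NP-hard with a single wall temperature. Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(\log^2(1/\varepsilon)/\log\log(1/\varepsilon))$. Finally, for a heater of unlimited power, the energy is concave in the position of every block of tasks, so some block-form schedule is optimal for every network. With bounded power, block-form schedules lose a factor of at most $\gamma$.

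## 1. Introduction

Furnaces consume much energy while waiting for work, and a good schedule lets them cool between tasks. Benedikt et al. (2019) argued that such a schedule should be computed from the dynamics of the furnace, and not from a few machine modes. They split the problem in two. Optimal control gives the *idle energy function*, the least energy needed for an idle period of a given length. A scheduling algorithm then minimises the sum of its values. For a bilinear model with one temperature, they proved that this function is concave, that block-form schedules are dominant, and that $n$ tasks in a fixed order can be scheduled in $O(n^3)$ time.

This decomposition relies on the furnace having a single temperature, which every task resets. Once the walls have temperatures of their own, heat supplied for one task lowers the cost of all later tasks. Two schedules with the same idle periods, arranged in a different order, can then differ in energy by a factor of order $\sqrt n$ (Section 5.1). No idle energy function describes such a machine.

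We ask whether a scheduler can still use the complete dynamics, with a guarantee and in polynomial time. The obvious dynamic programme stores every wall temperature, so it is exponential in the size of the thermal model. We show that this can be avoided for every linear thermal network with one sufficiently strong heater in the chamber.

### 1.1. Related work

Machines with finitely many modes have been studied since Mouzon et al. (2007). Aghelinejad et al. (2019) treated a fixed order of tasks by shortest paths. Gerards and Kuper (2013) used concave idle energy functions for frame-based systems. Benedikt et al. (2019), the closest work to ours, extended this to arbitrary windows, and Benedikt, Šůcha and Hanzálek (2020) considered parallel machines. In these models, the cost of an idle period does not depend on the earlier schedule. By contrast, furnace models identified from data may contain unobserved temperatures; see the fourth-order model of Gade et al. (2024).

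Chrobak et al. (2008) studied scheduling under a limit on a single temperature. Mousa et al. (2017) proved NP-completeness and gave a fully polynomial approximation scheme for one-dimensional systems with constant rates and switching costs. Hante and Sager (2012) and Buchheim et al. (2022) developed relaxations for switching control of partial differential equations. We know of no earlier polynomial-time approximation scheme for scheduling on a thermal network of unrestricted size.

Several of our ingredients are classical. Our networks are relaxation systems in the sense of Willems (1972). Cooling and then reheating at full power is standard in the intermittent heating of buildings (e.g. Pupeikis et al. 2010), and we claim no novelty for the shape of this control law. With unlimited power, the minimum energy is a capacity in the potential theory of subordinators (Bertoin 1996), although no result of that theory is needed. The algorithm borrows shifted dissections from Hochbaum and Maass (1985) and Arora (1998), shifts with an odd denominator from Chan (1998), and the compression of distant interactions from Greengard and Rokhlin (1987).

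### 1.2. Contributions and outline

For the model of Section 2, the contributions are as follows.

1. With unlimited heater power, the energy is concave in the position of a block, and block-form schedules are dominant. With bounded power, they lose a factor of at most $\gamma$ (Theorem 4.2).
2. A $(1+\varepsilon)$-optimal schedule can be found in time $N^{O(1)}2^{O(\log^3(\gamma/\varepsilon))}$, with bounded or unlimited power. For a fixed network size and bounded $\gamma$, the scheme is fully polynomial (Theorem 4.8).
3. One wall temperature makes the problem NP-hard. For unrestricted networks, the Exponential Time Hypothesis (ETH) excludes time $N^{O(1)}2^{o(\log^2(1/\varepsilon)/\log\log(1/\varepsilon))}$ (Theorem 4.10).

Section 2 states the problem. Section 3 solves the control problem for a given schedule and constructs a dual solution. Section 4 proves the three results. Section 5 compares them with earlier approaches, and Section 6 concludes.

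## 2. Problem statement

Tasks $1,\dots,n$ are processed in this order without preemption. Task $i$ has an integer release time $r_i$, deadline $\tilde d_i$ and processing time $p_i\ge1$. A *schedule* is a real vector $\mathbf s$ satisfying
$$r_i\le s_i\le \tilde d_i-p_i,\qquad g_i:=s_{i+1}-s_i-p_i\ge0 .$$
We assume that a schedule exists. Its *busy set* is $A=\bigcup_i[s_i,s_i+p_i]$, and the components of $A$ are its *blocks*. Following Benedikt et al. (2019), a *support* is a task that starts at its release time or ends at its deadline. A schedule is in *block form* if every block has a support.

The furnace is a connected network with nodes $0,\dots,m$. Node $0$ is the chamber and the other nodes are walls. The temperatures, measured from the ambient temperature, obey
$$C_i\dot x_i=-\kappa_ix_i+\sum_j\kappa_{ij}(x_j-x_i)+\mathbf 1_{i=0}\,u(t). \tag{1}$$
The heat capacities $C_i>0$ and the conductances $\kappa_{ij}=\kappa_{ji}\ge0$ and $\kappa_i\ge0$ are rational, and some $\kappa_i$ is positive. Units are chosen so that $C_0=1$ and the operating temperature is $1$. We write $x=x_0$. The furnace is initially cold, and heating may begin as early as needed.

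The power satisfies $0\le u\le\bar u$. We assume throughout that
$$\bar u>G:=\kappa_0+\sum_{j\ge1}\kappa_{0j},\qquad\text{and we put}\qquad \gamma:=\frac{\bar u}{\bar u-G}. \tag{2}$$
Thus the heater can hold the operating temperature even when all walls are cold. We also allow the *ideal heater*, with $\bar u=\infty$ and $\gamma=1$. Its control is any finite non-negative measure, so impulses are permitted. The total mass of a measure $u$ is denoted by $|u|$.

The *energy* $F(\mathbf s)$ is the least $|u|$ for which $x\ge1$ on $A$. The optimal control will in fact keep $x=1$ on $A$ and never overheat. The problem is to minimise $F$ over all schedules. We denote the binary length of the input, including the network, by $N$.

For $m=0$, this is the model of Benedikt et al. (2019) without its bilinear term, and (2) is their assumption on the heater. In that case $F$ is the idle energy plus a constant. For $m\ge1$, the energy used during processing also depends on the schedule, which is why we minimise the total.

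## 3. Thermal networks: modelling, optimal control and energy

### 3.1. The impulse response

In the variables $\sqrt{C_i}\,x_i$, system (1) has matrix $-M$, where $M$ is symmetric positive definite and $M_{00}=G$. Diagonalising $M$ gives
$$x(t)=(h*u)(t)=\int_{(-\infty,t]}h(t-t')\,du(t'),\qquad h(t)=\sum_jc_je^{-\theta_jt}. \tag{3}$$
The sum has at most $m+1$ terms, called *modes*. They satisfy $c_j,\theta_j>0$, $\sum c_j=1$ and $\sum c_j\theta_j=G$. Since $h\le1$, every schedule has $F\ge1$.

Diagonalising only the wall part of $M$ and eliminating the walls gives
$$\dot x=u-Gx+k*x, \tag{4}$$
where $k$ is a non-negative combination of decaying exponentials. In particular, $h'\ge-Gh$. The function $K(t)=G-\int_0^tk$ is non-increasing. It is positive, because its limit is a Schur complement of $M$. Equation (4) can be written as
$$u=\dot x+K*\dot x, \tag{5}$$
where a jump of $x$ counts as an impulse of $\dot x$.

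Any sum of the form (3) equals $\mathbf a^{\top}e^{-tM}\mathbf a$ for $M=\operatorname{diag}(\theta_j)$ and the unit vector $\mathbf a=(\sqrt{c_j})$. After a rotation of coordinates, the derivation above applies to it. Everything up to Section 4.3 therefore holds for every such sum, whether or not it was obtained from a network.

**Lemma 3.1.** *Let $\varphi$ be smooth, non-negative, non-decreasing and concave on $[0,\ell]$. Consider the measure that consists of an impulse $\varphi(0)$ at $0$ and the density*
$$\mu(r)=\varphi'(r)+\varphi(0)K(r)+\int_0^rK(r-r')\varphi'(r')\,dr' . \tag{6}$$
*This measure is non-negative, and its response (3) equals $\varphi$ on $[0,\ell]$. Moreover, $\mu(r)/r$ is non-increasing.*

*Proof.* Formula (6) is (5) for the function $\varphi$ extended by zero to the left. All its terms are non-negative, and the first two are non-increasing. The third term divided by $r$ equals $\int_0^1K(r(1-v))\varphi'(rv)\,dv$, which is also non-increasing. ∎

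### 3.2. Minimum-energy control

For a measure $\nu\ge0$ on $A$, define
$$y(t)=\int_{[t,\infty)}h(t'-t)\,d\nu(t').$$
Then $\int y\,dv=\int(h*v)\,d\nu$ for every control $v$. We use $\nu$ as the multiplier of the constraint $x\ge1$, so $y(t)$ is the value of a unit of heat supplied at time $t$.

**Theorem 3.2.** *For every schedule there are an optimal control $u$ and a measure $\nu\ge0$ on $A$ with the following properties, where $[b,b^+]$ denotes any block.*

*(a) We have $x\le1$ everywhere and $x=1$ on $A$. Outside $A$ the heater is off, except on a* ramp *$[b-\tau,b)$ before each block. There $u=\bar u$, and $\tau\le G^{-1}\ln\gamma$. For the ideal heater, the ramp is replaced by an impulse at $b$.*

*(b) We have $y=1$ on $(b,b^+]$, $1\le y\le\gamma$ on $[b-\tau,b]$, and $y\le1$ elsewhere.*

*(c) Inside a block, $u$ and $\nu$ have densities, and $u(b+r)/r$ and $\nu(b^+-r)/r$ are non-increasing in $r$.*

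*(d) We have $F\le|\nu|\le\gamma F$. If $\bar u<\infty$, every integrable $v\ge0$ satisfies*
$$F\le|v|+\gamma\int(v-\bar u)_+\,dt+\int(1-h*v)\,d\nu . \tag{7}$$

*Proof.* We construct $u$ block by block from the left. Let $\bar u<\infty$. Under full power, (4) gives $\dot x\ge\bar u-Gx$, which is positive whenever $x\le1$. Hence full power throughout the idle period before $b$ gives $x(b)>1$. For the first block, a sufficiently early start does the same. No heating in that period gives $x(b)<1$.

By continuity, some ramp gives $x(b)=1$. On this ramp $x\le1$, since under full power $x$ stays above $1$ once it has reached $1$. The same differential inequality gives $1\ge(\bar u/G)(1-e^{-G\tau})$, that is, $e^{G\tau}\le\gamma$. The ideal heater instead raises $x$ to $1$ by an impulse.

Let $f$ be the response to all heat supplied up to time $b$. For $t\ge b$, it is a positive combination of decaying exponentials, and $f(b)=1$. Lemma 3.1, applied to $\varphi(r)=1-f(b+r)$, gives a control that holds $x=1$ on the block. By (4), this control is at most $G<\bar u$. This proves (a) and the first half of (c).

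We construct $\nu$ from the right. By induction, the later blocks contribute at most $1$ to $y(b^+)$. Their contribution is a positive combination of exponentials that decay backwards in time. Lemma 3.1 in reversed time therefore gives an impulse at $b^+$ and a density that make $y=1$ on $[b,b^+]$. This proves the second half of (c).

At this stage $y(b-\tau)\le1$. Add an impulse at $b$ so that $y(b-\tau)=1$. In the idle period before $b$, the function $y$ is increasing, and $y'\le Gy$ because $h'\ge-Gh$. So $y\le1$ before the ramp, and $1\le y\le e^{G\tau}\le\gamma$ on it. This proves (b) and continues the induction.

Since $x=1$ on $A$, we have $|\nu|=\int y\,du$, which lies between $|u|$ and $\gamma|u|$. For the ideal heater, every admissible $v$ satisfies
$$|v|\ge\int y\,dv=\int(h*v)\,d\nu\ge|\nu|=|u|.$$
For $\bar u<\infty$, we use the identity
$$|v|-|u|=\int(1-y)(v-u)\,dt+\int(h*v-1)\,d\nu .$$
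Where $y<1$ we have $u=0$, and where $y>1$ we have $u=\bar u$. The first integrand is thus at least $-\gamma(v-\bar u)_+$. This proves both the optimality of $u$ and (7). ∎

**Corollary 3.3.** *Let $F_\infty$ be the energy with the ideal heater. Then $F_\infty\le F\le\gamma F_\infty$ for every schedule.*

*Proof.* The first inequality is clear. Let $u_\infty$ be the optimal ideal control. Its response is $1$ on $A$, so $F\le|\nu|=\int y\,du_\infty\le\gamma F_\infty$. ∎

The energy depends on the schedule only through the idle periods $g_i$. In the next lemma, release times and deadlines are ignored.

**Lemma 3.4.** *Let $\bar u<\infty$. Then $F$ is non-decreasing in each $g_i$. If one $g_i$ is multiplied by $1+\lambda$, where $0\le\lambda<1/\gamma$, the new energy is at most $F/(1-\gamma\lambda)$.*

*Proof.* Any measure $\nu'\ge0$ on $A$, with its function $y'$, satisfies
$$|\nu'|=\int y'u\,dt\le F+\bar u\int(y'-1)_+\,dt. \tag{8}$$
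For $\nu'=\nu$, equality holds by Theorem 3.2(a,b).

Put $t_0=s_i+p_i$. Delay the later tasks, together with the part of $\nu$ on $(t_0,\infty)$. To the left of $t_0$, the function $y$ does not increase. On the inserted interval it is at most $y(t_0)=1$, and further right it is only translated. So $\int(y-1)_+$ does not increase. Applying (8) to the new schedule shows that its energy is at least $F$.

For the second claim, assume $g_i>0$ and delay the part of $u$ after $t_0$ by $\lambda g_i$. The response $f$ to the earlier part is convex and decreasing after $t_0$, with values in $[0,1]$. At a point of a later task, originally at time $t\ge t_0+g_i$, the temperature falls by
$$f(t)-f(t+\lambda g_i)\le\lambda g_i\,\frac{f(t_0)-f(t)}{t-t_0}\le\lambda .$$
By Theorem 3.2(d), the new energy $F'$ satisfies $F'\le F+\lambda\gamma F'$. ∎

## 4. Scheduling algorithm and complexity analysis

### 4.1. Dominance of block-form schedules

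Moving a block changes the optimal heating of every later task. With the ideal heater, the combined effect is nevertheless concave.

**Lemma 4.1.** *Consider the ideal heater. Let one or more consecutive tasks fill an interval $[b,b^+]$ of length $\ell$. Slide them together between their neighbours, keeping all other tasks fixed. Then $F$ is a concave function of $b$, including the positions that touch a neighbour.*

*Proof.* Let $L$ and $R$ be the busy sets of the earlier and the later tasks. Let $u_L$ be the optimal control for $L$ alone, and let $\nu_R$ and $y_R$ be given by Theorem 3.2 for $R$ alone. They are zero if the corresponding set is empty. Between $L$ and $R$, put
$$\varphi=1-h*u_L,\qquad\psi=1-y_R .$$
Both functions are non-negative, concave and independent of $b$. Moreover, $\varphi$ is non-decreasing and $\psi$ is non-increasing.

Let $u_B$ be the measure of Lemma 3.1 for $\varphi$ on $[b,b^+]$. Continue with the blocks of $R$ in the same way to obtain $u_R$. The control $u_L+u_B+u_R$ is supported on $A$ and gives $x=1$ there. Since $y=1$ on $A$, its mass is $\int x\,d\nu=|\nu|=F$. Since $y_R=1$ on $R$,
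$$|u_R|=\int(h*u_R)\,d\nu_R=\int(1-h*u_L)\,d\nu_R-\int y_R\,du_B .$$
Hence $F$ is a constant plus $\int\psi\,du_B$. By (6), this integral equals
$$J=\varphi(b)\psi(b)+\int_b^{b^+}\psi(t)\Big[\varphi'(t)+\varphi(b)K(t-b)+\int_b^tK(t-t')\varphi'(t')\,dt'\Big]dt .$$

Treat the two endpoints as independent variables. Differentiation, with one integration by parts in the second line, gives
$$\frac{\partial J}{\partial b^+}=\psi(b^+)\Big[\varphi'(b^+)+\varphi(b)K(\ell)+\int_0^\ell K(r)\varphi'(b^+-r)\,dr\Big],$$
$$\frac{\partial J}{\partial b}=\varphi(b)\Big[\psi'(b)-\psi(b^+)K(\ell)+\int_0^\ell K(r)\psi'(b+r)\,dr\Big].$$
In the sum, the terms with $K(\ell)$ cancel:
$$\frac{dF}{db}=\psi(b^+)\Big[\varphi'(b^+)+\int_0^\ell K(r)\varphi'(b^+-r)\,dr\Big]-\varphi(b)\Big[|\psi'(b)|+\int_0^\ell K(r)|\psi'(b+r)|\,dr\Big].$$
The first product has two non-negative non-increasing factors. The second has two non-negative non-decreasing factors. So $dF/db$ is non-increasing. ∎

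**Theorem 4.2.** *For every network and every schedule $\mathbf s$, there is a block-form schedule $\mathbf s'$ with $F(\mathbf s')\le\gamma F(\mathbf s)$. In particular, some block-form schedule is optimal for the ideal heater.*

*Proof.* We use the shifting argument of Benedikt et al. (2019). A block without a support can slide over a closed interval of positions. By Lemma 4.1, moving it to one of the two ends does not increase $F_\infty$. There it gains a support or merges with a neighbour, so the number of blocks without a support falls. After at most $n$ steps we reach a block-form schedule $\mathbf s'$. By Corollary 3.3,
$$F(\mathbf s')\le\gamma F_\infty(\mathbf s')\le\gamma F_\infty(\mathbf s)\le\gamma F(\mathbf s).\qquad∎$$

### 4.2. Reducing the numbers of start times and modes

Fix $\varepsilon\in(0,1/2]$. If $\bar u>G(1+1/\varepsilon)$, lower it to this value. By Corollary 3.3, every energy changes by a factor of at most $1+\varepsilon$, and the new $\gamma$ is $1+\varepsilon$. So we assume $\bar u<\infty$ in Sections 4.2 and 4.3.

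Let $q$ be an odd integer of order $\gamma^4/\varepsilon^2$, with a sufficiently large constant factor, and put $\eta=1/q$.

**Lemma 4.3.** *One can list $(nq)^{O(1)}$* candidate *start times with the following property. For every schedule $\mathbf s$, some schedule $\mathbf s'$ using only candidates has $F(\mathbf s')\le F(\mathbf s)/(1-\gamma\eta)$.*

*Proof.* Put $o_i=s_i-\sum_{j<i}p_j$. A vector is a schedule exactly when $o_1\le\dots\le o_n$ and each $o_i$ lies between two given integers. Also, $g_i=o_{i+1}-o_i$. Sort these at most $2n$ bounds, and divide each interval between consecutive bounds into $n^2(n+1)q$ equal steps. The division points define the candidates.

The numbers $o_i$ cut such an interval into at most $n+1$ pieces. Round every piece except a longest one down to a whole number of steps, and give the surplus to the longest. That piece gains at most $n$ steps, so it grows by a factor of at most $1+\eta/n$.

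The bounds stay fixed and the order is preserved, so the result is a schedule. Each $g_i$ is a sum of pieces and grows by at most the same factor. Lemma 3.4 completes the proof, since $(1-\gamma\eta/n)^n\ge1-\gamma\eta$. ∎

Errors will be measured by the quadratic forms
$$\|\mu\|_\theta^2=\iint e^{-\theta|t-t'|}\,d\mu(t)\,d\mu(t').$$
The kernel has the positive Fourier transform $2\theta/(\theta^2+\xi^2)$, so the Cauchy–Schwarz inequality applies. These forms prevent errors from accumulating over the time scales of the network.

**Lemma 4.4.** *Let $\mu\ge0$ be a finite measure.*

*(a) If $0<\vartheta\le\theta$, then $\|\mu\|_\vartheta^2\le(\theta/\vartheta)\|\mu\|_\theta^2$.*

*(b) If the points of a set $\Gamma$ are at least $1/\theta$ apart, then*
$$\sum_{t\in\Gamma}\Big(\int_{(-\infty,t]}e^{-\theta(t-t')}\,d\mu(t')\Big)^2\le2\|\mu\|_\theta^2 .$$
*The same holds in reversed time.*

*(c) The measures of Theorem 3.2 satisfy $\sum_jc_j\|u\|_{\theta_j}^2\le2F$ and $\sum_jc_j\|\nu\|_{\theta_j}^2\le2\gamma^2F$.*

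*Proof.* For (a), compare the Fourier transforms. For (b), expand the squares and use
$$\sum_{t\in\Gamma,\ t\ge\max(t',t'')}e^{-\theta(2t-t'-t'')}\le\frac{e^{-\theta|t'-t''|}}{1-e^{-2}}.$$
The sums in (c) are at most $2\int x\,du\le2F$ and $2\int y\,d\nu\le2\gamma|\nu|\le2\gamma^2F$, respectively. ∎

A *band* is an interval $[\vartheta,2\vartheta)$, where $\vartheta$ is an integer power of two.

**Lemma 4.5.** *Let the $c_j$ and $\theta_j$ be rational, and let $D\ge2$. In time polynomial in their length and $D$, one can compute a response $\tilde h$ of the form (3) that has the same $G$ and retains at most $D$ of the rates $\theta_j$ in each band. For every schedule, its energy $\tilde F$ satisfies*
$$|F-\tilde F|\le8\gamma\,(2/3)^D\sqrt{F\tilde F}.$$

*Proof.* In each band, take a basic solution $\tilde c\ge0$ of the equations
$$\sum_j\tilde c_j\theta_j^i=\sum_jc_j\theta_j^i,\qquad i=0,\dots,D-1.$$
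It has at most $D$ non-zero entries. The equations for $i=0,1$ preserve $h(0)$ and $G$.

For $\theta\in[\vartheta,2\vartheta)$, expand
$$e^{-\theta t}=e^{-2\vartheta t}\sum_{i\ge0}\frac{((2\vartheta-\theta)t)^i}{i!}.$$
The terms with $i\ge D$ are non-negative, and their sum is at most $e^{-2\vartheta t}(2/3)^De^{3\vartheta t/2}$. The other terms contribute equally to $h$ and $\tilde h$. Writing $c_\vartheta$ for the total weight of a band, we get
$$|h(t)-\tilde h(t)|\le(2/3)^D\sum_\vartheta c_\vartheta e^{-\vartheta t/2}.$$

Let $\tilde u$ be the optimal control for $\tilde h$. By (7),
$$F-\tilde F\le\int\big((\tilde h-h)*\tilde u\big)\,d\nu\le(2/3)^D\sum_\vartheta c_\vartheta\|\tilde u\|_{\vartheta/2}\|\nu\|_{\vartheta/2}.$$
By Lemma 4.4(a,c), $\sum c_\vartheta\|\tilde u\|^2_{\vartheta/2}\le8\tilde F$ and $\sum c_\vartheta\|\nu\|^2_{\vartheta/2}\le8\gamma^2F$. The Cauchy–Schwarz inequality gives the bound on $F-\tilde F$. Exchanging $h$ and $\tilde h$ gives the other direction. ∎

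With $D=O(\log q)$, every energy changes by a factor of at most $1+\varepsilon$. In Section 4.3, $h$ denotes the reduced response. It may still have many bands.

### 4.3. Finding a near-optimal schedule

Write $x=\sum_jz_j$, where $\dot z_j=-\theta_jz_j+c_ju$. The algorithm halves the time axis recursively, and on each interval it treats the modes in three ways:

- Modes that hardly decay on the interval are merged into one number.
- Modes that decay on roughly the scale of the interval are stored individually.
- Much faster modes are not stored at all.

When the recursion reaches the scale of a fast mode, the algorithm may *invent* its initial value, but it pays a quadratic penalty. We show that the true values incur little penalty, and that invented values cannot save much more than they cost.

**The tree.** Let $\mathcal T$ contain all candidate start times and the corresponding completion times. For each mode, choose powers of two $l_j$ and $L_j$ with
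$$\eta/2<\theta_jl_j\le\eta,\qquad q\le\theta_jL_j<2q .$$
Let $\delta$ be the largest power of two that is smaller than $1$, than $1/(8nq^2\bar u)$ and than every $l_j$. Choose a power of two $H\ge\max_jL_j$, and translate time so that $[r_1-G^{-1}\ln\gamma,\ \tilde d_n]\subset[H,2H)$. The numbers $H$ and $\delta$ have polynomial length.

For a *shift* $\iota\in\{0,\dots,q-1\}$, the root of the tree is $[\iota H/q,\ \iota H/q+2H)$. A node $I$ is halved if $|I|>\delta$ and $\operatorname{dist}(I,\mathcal T)<q|I|$. Each level has $O(q|\mathcal T|)$ nodes. Hence the depth $n_D$ and the number of leaves $n_L$ are polynomial in $N$ and $q$.

A leaf of length $\delta$ is *small*. Any other leaf $I$ is *large*, and its distance from $\mathcal T$ is at least $q|I|$.

Mode $j$ is *slow* on $I$ if $|I|<l_j$, *active* if $l_j\le|I|\le L_j$, and *fast* otherwise. A node of length $L_j$ is a *$j$-frame*. A node on which $j$ is active is a *$j$-cell* if it is a leaf or has length $l_j$. Each $j$-frame is tiled by at most $L_j/l_j<4q^2$ such cells.

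**Labels.** Guess a power of two $F^\sharp\in[1,\bar uH]$, and put
$$\Delta=\frac{\eta F^\sharp}{n_L},\qquad\zeta=\frac{\eta}{5q^2(m+1)+2n_D}.$$
Let $\mathcal W$ consist of $0$ and of the powers of $1+\eta^3$ in $[\zeta,1]$. The label of a node $I$ has four parts:

- A *position* at each endpoint. This is either "done" or a pair $(i,s_i)$, where $s_i$ is a candidate in $[r_i,\tilde d_i-p_i]$. It names the first task not completed strictly before that endpoint.
- A *heat* $U(I)\in[0,4F^\sharp]$, which is a multiple of $\Delta$.
- A *background* $B(I)\in[0,1]$, which is a multiple of $\zeta$. It represents the slow modes.
- Values $w_j^-(I),w_j^+(I)\in\mathcal W$ of each active mode at the left and right endpoints.

Put $\alpha(r)=(1-e^{-r})/r$. A labelling is *valid* if it obeys the following rules.

**(R1)** The root has $B=0$. Its left position names task $1$, and its right position is "done".

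**(R2)** Let $I$ have left half $I_1$ and right half $I_2$. The positions of these three nodes agree at common endpoints. So do the values of every mode that is active on all three. Furthermore, $U(I)=U(I_1)+U(I_2)$, and
$$B(I_1)\le B(I)+\sum_{j:\,l_j=|I|}w_j^-(I),\qquad B(I_2)\le B(I_1)+U(I_1)\sum_{j:\,l_j\ge|I|}c_j .$$

**(R3)** On a $j$-cell of length $\ell$,
$$w_j^+\le e^{-\theta_j\ell}w_j^-+c_j\,\alpha(\theta_j\ell)\,U .$$

**(R4)** On a leaf $[t,t')$ of length $\ell$, we have $U\le\bar u\ell+\Delta$. Its two positions are equal unless the left one is $(i,s_i)$ with $s_i+p_i<t'$. In that case, the right one is $(i+1,s_{i+1})$ with $s_{i+1}\ge s_i+p_i$, or "done" if $i=n$.

**(R5)** Call a leaf $[t,t')$ *busy* if its left position is $(i,s_i)$ with $s_i<t'$. A small busy leaf has $B\ge1-8\eta$. A large busy leaf of length $\ell$ has
$$B+\sum_{j\text{ active}}\alpha(\theta_j\ell)\,w_j^-+U\sum_{\text{all }j}c_j\frac{1-\alpha(\theta_j\ell)}{\theta_j\ell}\ \ge\ 1-8\eta . \tag{9}$$

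The last term on the left of (9) is the mean temperature produced on the leaf by spreading the heat $U$ evenly over it.

Completion times lie in small leaves, and at most one lies in each, since $\delta<1$. The positions of a valid labelling therefore describe a schedule, and the busy leaves are exactly those that meet its busy set.

The *cost* of a labelling is $U(\text{root})+\gamma\eta F^\sharp+\Pi$, with the penalty
$$\Pi=\sqrt q\,\sum_j\ \sum_{j\text{-frames }I}\frac{w_j^-(I)^2}{c_j}.$$

For a leaf $I$ and a mode $j$ that is slow on it, let $I^j$ be the ancestor of $I$ of length $l_j$. Let $U_j(I)$ be the total heat of the leaves of $I^j$ that precede $I$. Adding the inequalities of (R2) along the path from the root gives
$$B(I)\le B^0(I):=\sum_{j\text{ slow}}\big(w_j^-(I^j)+c_jU_j(I)\big). \tag{10}$$

**Lemma 4.6.** *Let $\mathbf s$ use only candidates and have energy $F$, and let $F^\sharp\le F<2F^\sharp$. For some shift, there is a valid labelling of cost at most $(1+7\gamma\eta+4/\sqrt q)F$.*

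*Proof.* Let $u$ be the optimal control for $\mathbf s$, with modes $z_j\le1$. Take the positions from $\mathbf s$.

*Heat.* On each leaf, let $v$ be constant and equal to the supremum of $u$ there. Call a leaf $I$ *regular* if its distance from all start and completion times of $\mathbf s$ is at least $q|I|$. The other leaves are small, and there are at most $8nq$ of them. They contribute at most $8nq\bar u\delta\le\eta\le\eta F$ to $|v|$.

On a regular leaf inside a block $[b,b^+]$, Theorem 3.2(c) gives
$$v(b+r)\le(1+\eta)^2\,u\big(b+r/(1+\eta)\big).$$
The regular leaves that meet a ramp of length $\tau$ lie within distance $(1+\eta)\tau$ of its end. Hence $|v|\le(1+\eta)^3F+\eta F$.

On each leaf, round the heat of $v$ up to a multiple of $\Delta$, and call the result $U$. On the other nodes, define $U$ by addition. Then (R4) holds, and $U(\text{root})\le(1+6\eta)F\le4F^\sharp$.

*Modes.* At the left end of each $j$-frame, round the true value $z_j$ down to $\mathcal W$. Go through its cells from the left, always taking the largest $w_j^+\in\mathcal W$ that (R3) allows. On a cell $[t,t')$ of length $\ell$,
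$$z_j(t')\le e^{-\theta_j\ell}z_j(t)+e^{\eta}c_j\alpha(\theta_j\ell)U .$$
For a leaf this follows from $u\le v$. For $\ell=l_j$ it follows from $\alpha(\theta_j\ell)\ge e^{-\eta}$.

Each rounding loses at most a factor $1+\eta^3$ and an additive $\zeta$. The cap at $1$ is harmless because $z_j\le1$. A frame involves at most $4q^2+1$ roundings, so at all endpoints of cells
$$w_j\ge e^{-6\eta}z_j-5q^2\zeta . \tag{11}$$

*Background.* From the root downwards, take the largest $B$ that (R2) allows. Then $B\ge\min(1,B^0)-2n_D\zeta$ on every leaf. Consider a leaf with left end $t$ and a slow mode $j$. The value $z_j(t)$ is at most the value of $z_j$ at the left end of $I^j$ plus $c_jU_j(I)$. So by (11), the term of mode $j$ in $B^0$ is at least $e^{-6\eta}z_j(t)-5q^2\zeta$.

*Rule (R5).* On a small busy leaf all modes are slow. Since $\dot x\le\bar u$, we have $x(t)\ge1-\bar u\delta\ge1-\eta$.

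A large busy leaf lies inside a task, so the mean of $x$ on it is $1$. This mean equals $\sum_j\alpha(\theta_j\ell)z_j(t)$ plus the mean response to the heat supplied inside the leaf. The latter is at most the last term on the left of (9). Fast modes have $\alpha(\theta_j\ell)\le\eta$, so together they contribute at most $\eta$ to the sum.

In both cases, the left side of (R5) is at least $e^{-6\eta}(1-\eta)-\eta>1-8\eta$. The labelling is therefore valid for every shift.

*Penalty.* The left ends of the $j$-frames lie in $\iota H/q+L_j\mathbb Z$. The ratio $H/L_j$ is a power of two and $q$ is odd, so these $q$ sets partition $(L_j/q)\mathbb Z$. The spacing of this lattice is at least $1/\theta_j$. By Lemma 4.4(b,c), the average of $\Pi$ over the shifts is at most
$$\frac{\sqrt q}{q}\sum_j2c_j\|u\|^2_{\theta_j}\le\frac{4F}{\sqrt q}.$$
Some shift attains at most this average, which proves the lemma. ∎

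**Lemma 4.7.** *For any shift and any guess $F^\sharp$, the energy $F$ of the schedule described by a valid labelling satisfies*
$$\big(1-13\gamma\eta-\gamma^2/\sqrt q\big)F\le\text{cost}.$$

*Proof.* Let $v$ spread the heat of each leaf evenly over it. Then $|v|=U(\text{root})$ and $\int(v-\bar u)_+\le n_L\Delta=\eta F^\sharp$.

On a $j$-frame $I$ with left end $t_0$, put $\chi_j(t)=w_j^-(I)e^{-\theta_j(t-t_0)}$. Outside the $j$-frames, put $\chi_j=0$. This is the invented part of the temperature. Let $\bar z_j$ be the $j$-th mode of the response to $v$, plus $\chi_j$, and put
$$X=\sum_j\bar z_j=h*v+\sum_j\chi_j .$$

*Step 1: $X$ is almost $1$ on busy leaves.* Within a $j$-frame, $\bar z_j$ obeys the equation of mode $j$ with input $v$, and it starts at or above $w_j^-$. The heat of a cell contributes at least $e^{-\eta}c_j\alpha(\theta_j\ell)U$ at the right end of that cell. By (R3) and induction, $w_j^-\le e^\eta\bar z_j$ at the left end of every cell.

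Within $I^j$, mode $j$ decays by a factor of at most $e^{\eta}$. So throughout a leaf $I$, the slow modes carry at least $e^{-2\eta}B^0(I)$, not counting the heat supplied in $I$. Now (10) and (R5) give
$$X\ge e^{-2\eta}(1-8\eta)\ge1-10\eta$$
at every point of a small busy leaf, and on average over a large busy leaf.

*Step 2: averages suffice.* Let $\nu$ be the multiplier for the schedule. On each large busy leaf, replace its density by the infimum of that density on the leaf. Call the result $\underline\nu$. The impulses of $\nu$ lie in small leaves and are kept.

In a block of length $\ell$, Theorem 3.2(c) gives
$$\underline\nu(b^+-r)\ge(1+\eta)^{-2}\,\nu\big(b^+-(1+\eta)r\big)\qquad\text{for }0<r<\ell/(1+\eta).$$
Thus $|\underline\nu|\ge(1+\eta)^{-3}|\nu|$. By Step 1,
$$\int X\,d\nu\ge\int X\,d\underline\nu\ge(1-13\eta)|\nu| .$$

*Step 3: the penalty pays for the invented temperature.* For a $j$-frame with left end $t_0$, put $Y=\int_{[t_0,\infty)}e^{-\theta_j(t-t_0)}\,d\nu(t)$. This frame contributes at most
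$$w_j^-\,Y\le\sqrt q\,\frac{(w_j^-)^2}{c_j}+\frac{c_jY^2}{4\sqrt q}$$
to $\int\chi_j\,d\nu$. Summing and using Lemma 4.4(b,c), we get
$$\sum_j\int\chi_j\,d\nu\le\Pi+\gamma^2F/\sqrt q .$$

Finally, insert $1-h*v=(1-X)+\sum_j\chi_j$ into (7). Since $|\nu|\le\gamma F$,
$$F\le U(\text{root})+\gamma\eta F^\sharp+13\eta\gamma F+\Pi+\gamma^2F/\sqrt q.\qquad∎$$

**Theorem 4.8.** *Consider any network (1) and any heater satisfying (2), including the ideal heater. For $\varepsilon\in(0,1/2]$, a schedule whose total energy is at most $1+\varepsilon$ times the optimum can be computed deterministically in time*
$$N^{O(1)}\Big(\frac{\gamma\log N}{\varepsilon}\Big)^{O(d)},\qquad d=\min\{m+1,\ \log^2(\gamma/\varepsilon)\}.$$
*This time is at most $N^{O(1)}2^{O(\log^3(\gamma/\varepsilon))}$. For fixed $m$, it is polynomial in $N$ and $\gamma/\varepsilon$.*

*Proof.* For each shift and each guess, compute a cheapest valid labelling from the leaves upwards. For every node and label, store the least penalty in the subtree. This is possible because each rule involves only a node and its halves. Return the schedule of the cheapest labelling found.

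By Lemmas 4.3 and 4.5–4.7, this schedule is within a factor $1+O(\varepsilon)$ of the optimum. Dividing $\varepsilon$ by a constant gives the stated ratio.

The modes active on a node of length $\ell$ have rates between $\eta/(2\ell)$ and $2q/\ell$. These rates fall into $O(\log q)$ bands, each with $O(\log q)$ modes. So $O(d)$ modes are active. Since $|\mathcal W|=O(q^3\log(Nq))$, a node has $N^{O(1)}(q\log N)^{O(d)}$ labels. This gives the first time bound. The second follows from
$$\log^2q\,\log\log N\le\log^3q+(\log\log N)^3.$$

It remains to account for irrational numbers. At the start, we diagonalise $M$ numerically. With polynomially many bits, this gives a rational response $\hat h$ of the form (3) for which $\|h-\hat h\|_\infty$ and the change of $G$ are exponentially small. By (7), the two energies of a schedule differ by $O(\gamma F\hat F\|h-\hat h\|_\infty)$. This is negligible, because energies lie between $1$ and $2^{\operatorname{poly}(N,\log(1/\varepsilon))}$.

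The coefficients in (R3) and (9) are rounded down to polynomially many bits. This only strengthens the rules, so Lemma 4.7 is unaffected. The proof of Lemma 4.6 leaves a margin of order $\eta^2$ in (R5), which absorbs the error. ∎

### 4.4. Lower bounds

We reduce from *vector partition*. Given vectors $\mathbf v_1,\dots,\mathbf v_{n_0}\in\mathbb Z^m$ with entries of absolute value at most $V\ge1$, the question is whether $\sum_a\sigma_a\mathbf v_a=0$ for some signs $\sigma_a\in\{\pm1\}$. Each wall will store one coordinate of this sum.

There are $n=n_0(2m+4)$ tasks, all of a large length $P$, and the heater is ideal. All heat capacities are $1$. Wall $l$ is joined only to the chamber, with conductance $\lambda_l=l/(nmP)$, and $\kappa_0=1-\sum_l\lambda_l$. Thus
$$G=1,\qquad k(t)=\sum_l\lambda_l^2e^{-\lambda_lt},\qquad\int_0^\infty k\le1/P .$$
The numbers $\rho_l=e^{-\lambda_lP}$ and $\omega_l=2\sinh(\lambda_lP/2)$ do not depend on $P$. Below, "const" denotes an explicitly computable quantity that does not depend on the schedule.

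**Lemma 4.9.** *For this furnace, every schedule satisfies*
$$F=\mathrm{const}-\sum_ie^{-g_i}-\sum_l\omega_l^2\sum_{i<j}e^{-\lambda_l(s_j-s_i)}+O(n/P). \tag{12}$$

*Proof.* Let $x^\circ,\nu^\circ,y^\circ,F^\circ$ belong to the same schedule on the furnace without walls, whose response is $h^\circ(t)=e^{-t}$. Then
$$F^\circ=1+nP+\sum_i(1-e^{-g_i})=\int y^\circ\,dt .$$
By (4), $x=h^\circ*(u+k*x)$. Integrate this against $\nu^\circ$. The control $u$ is supported on $A$, where $x=y^\circ=1$, so
$$F^\circ=F+\int y^\circ\,(k*x)\,dt .$$

The difference $x-x^\circ$ vanishes on $A$ and before the first task. Elsewhere, its derivative is $-(x-x^\circ)+k*x$. Hence $0\le x-x^\circ\le1/P$. Moreover, $x^\circ$ and $y^\circ$ each differ from the indicator of $A$ by at most $n$ in $L^1$.

Up to an error $O(n/P)$, the last integral is therefore $\iint k(t-t')$ over $t'<t$ in $A$. Each task contributes a constant to this double integral. Each pair $i<j$ contributes $\sum_l\omega_l^2e^{-\lambda_l(s_j-s_i)}$. ∎

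**Theorem 4.10.** *The following statements hold even for equal processing times and non-overlapping windows. They hold for the ideal heater, and also when a finite $\bar u$ with $\gamma\le2$ is part of the input.*

*(a) Minimising the energy is NP-hard for $m=1$.*

*(b) Assume ETH, and let $m$ be part of the input. Then no algorithm finds $(1+\varepsilon)$-optimal schedules in time $N^{O(1)}2^{o(\log^2(1/\varepsilon)/\log\log(1/\varepsilon))}$. In particular, there is no fully polynomial approximation scheme.*

*Proof.* Put $Z=(Vn^m)^C$ for a sufficiently large absolute constant $C$. Let $P$ be a power of $16$ of order $Z^4$, with a sufficiently large constant factor, and put $S=P^{3/4}$.

*The windows.* Vector $\mathbf v_a$ receives a group of consecutive tasks: one fixed task, then $2m+2$ movable tasks numbered $j_a+r$ for $r=0,\dots,2m+1$, and then another fixed task. A fixed task has a window of length $P$. Task $j_a+r$ has a window of length $P+2S\mu_{a,r}$.

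We choose numbers $\mu_{a,r}\ge1$ so that the polynomial $Q_a(X)=\sum_r(-1)^r\mu_{a,r}X^r$ satisfies
$$X^{j_a}Q_a(X)=\frac{v_{a,l}}{\omega_l\lambda_lP}\qquad\text{for }X=\rho_l\text{ and }X=1/\rho_l,\quad l=1,\dots,m. \tag{13}$$
The $2m$ interpolation points lie in $[1/e,e]$ and are at least $1/(enm)$ apart. Lagrange interpolation therefore gives a solution with coefficients of size $Vn^{O(m)}$. To obtain the required signs, add a sufficiently large multiple of
$$(1-X)\prod_l(1-\rho_lX)(1-X/\rho_l).$$
This polynomial has degree $2m+1$ and vanishes at all the points. Its coefficients alternate in sign and have absolute value at least $1$. So we can ensure $1\le\mu_{a,r}\le Vn^{O(m)}$, independently of $P$.

The windows are laid end to end, except for two margins in each group. The margin after its first fixed task has length $-\ln(1/2+\beta_a)$, where $\beta_a=O(ZP^{-1/4})$ is chosen below. The margin before its last fixed task has length $\ln2$.

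*Expanding the energy.* The windows do not overlap, so each task can slide independently. By Lemma 4.1, some optimal schedule puts every movable task at one end of its window. Consider such schedules.

Let $\bar s_j$ be the central start time of task $j$ in the layout without margins, so that $\bar s_j=(j-1)P+O(ZS)$. Then $s_j=\bar s_j+\xi_j+O(n)$. Here $\xi_{j_a+r}=\pm S\mu_{a,r}$, and $\xi_j=0$ for fixed tasks.

Expand (12) to second order in $\xi$. The squares $\xi_j^2$ are constants, so
$$F=\mathrm{const}-\sum_ie^{-g_i}+\Lambda(\xi)+\sum_l\omega_l^2\lambda_l^2\sum_{i<j}\rho_l^{\,j-i}\xi_i\xi_j+O(ZP^{-3/4}). \tag{14}$$
The linear form $\Lambda$ does not depend on the margins. Its values are $O(ZP^{-1/4})$, and the quadratic term is $O(ZP^{-1/2})$.

*Each group encodes a sign.* Within a group, an idle period is either *closed*, meaning that it has length zero or consists only of a margin, or it has length at least $2S$. A closed period between two movable tasks contributes $1$ to $\sum e^{-g_i}$. A closed margin contributes $1/2$ or $1/2+\beta_a$. The contributions of the other periods are exponentially small.

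A movable task borders at most one closed period. Apart from the $\beta_a$, the sum thus gains $1/2$ for each movable task that borders one. All movable tasks of a group do so exactly when they are alternately late and early. Any other arrangement loses at least $1/2$, which exceeds all the remaining variable terms of (14).

The optimum is therefore attained with
$$\xi_{j_a+r}=\sigma_a(-1)^rS\mu_{a,r},\qquad\sigma_a\in\{\pm1\}.$$
For these schedules, $\Lambda(\xi)=\sum_a\Lambda_a\sigma_a$ with $\Lambda_a=O(ZP^{-1/4})$. The first margin of group $a$ is closed exactly when $\sigma_a=-1$, so $\beta_a$ contributes $-\beta_a(1-\sigma_a)/2$ to $F$. Choosing $\beta_a=-2\Lambda_a$ cancels all linear terms.

In the quadratic term, pairs within one group contribute a constant. By (13), two groups $a<a'$ contribute
$$S^2\sigma_a\sigma_{a'}\sum_l\omega_l^2\lambda_l^2\,\rho_l^{-j_a}Q_a(1/\rho_l)\,\rho_l^{\,j_{a'}}Q_{a'}(\rho_l)=P^{-1/2}\sigma_a\sigma_{a'}\langle\mathbf v_a,\mathbf v_{a'}\rangle .$$
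Consequently,
$$F=F^\flat+\tfrac12P^{-1/2}\Big\|\sum_a\sigma_a\mathbf v_a\Big\|_2^2+O(ZP^{-3/4}), \tag{15}$$
where $F^\flat$ can be computed to accuracy $1/P$ in polynomial time.

*The gap.* Round all window lengths and margins to multiples of $1/P$. The resulting error is absorbed in (15). Multiplying all times by $P$ and dividing all conductances by $P$ then gives integer task data and leaves the energies unchanged.

By the choice of $P$, the error in (15) is below $0.1P^{-1/2}$. So the optimum is at most $F^\flat+0.1P^{-1/2}$ if a partition exists, and at least $F^\flat+0.4P^{-1/2}$ otherwise.

All energies are $O(nP)$, and (12) evaluates any schedule accurately enough to separate the two cases. A $(1+\varepsilon)$-optimal schedule therefore decides the instance when $\varepsilon$ is a small constant multiple of $1/(nP^{3/2})$. For this value,
$$\log(1/\varepsilon)=O(\log V+m\log n). \tag{16}$$
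By Corollary 3.3, the same conclusion holds for the finite heater $\bar u=G(1+1/\varepsilon)$.

*Part (a).* For $m=1$, vector partition is the NP-complete problem Partition (Karp 1972), and the construction takes polynomial time.

*Part (b).* Under ETH, 3-SAT with $N_0$ variables and clauses in total cannot be solved in time $2^{o(N_0)}$ (Impagliazzo et al. 2001). The textbook reduction to Subset Sum (Cormen et al. 2001, Section 34.5.5) produces $O(N_0)$ vectors of $N_0$ digits and a target vector. The formula is satisfiable exactly when some subset of the vectors sums to the target.

Append the sum of all the vectors minus twice the target. This gives an equivalent instance of vector partition, in which all signed sums have entries of absolute value at most $8$. Packing the coordinates in base $17$ gives an equivalent instance of dimension $m$ with $V\le17^{\lceil N_0/m\rceil}$.

Take $m=\lceil\sqrt{N_0/\log N_0}\,\rceil$. Then $N=N_0^{O(1)}$, and by (16) we may take $\log(1/\varepsilon)=\Theta(\sqrt{N_0\log N_0})$. An algorithm as in (b) would solve 3-SAT in time $2^{o(N_0)}$. ∎

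## 5. Comparison to the state-of-the-art approaches

### 5.1. Idle energy functions vs. thermal memory

An idle energy function assigns the same cost to two schedules whose idle periods are permutations of each other. Their true energies can be far apart.

**Explanatory example.** Take an integer $a\ge2$, $n=a^2$ unit tasks with wide windows, and the ideal heater. The furnace has one wall, with $C_1=a$, $\kappa_{01}=\beta$, $\kappa_0=\beta^3$ and $\kappa_1=0$. Let $a-1$ idle periods be *long*, of length $\beta^{-4}$. Let the others be *short*, of length $\beta^{-2}$.

Consider the limit $\beta\to0$. A task only raises the chamber to temperature $1$. A short period equalises the two temperatures without loss, and a long period cools the furnace completely. A run of $r$ tasks separated by short periods thus costs
$$(a+1)\Big(1-\Big(\frac a{a+1}\Big)^r\Big).$$
So $a$ runs of $a$ tasks cost at least $a(a+1)/2$. In contrast, $a-1$ single tasks followed by one run of all the others cost at most $2a$.

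For small $\beta$, the ratio of the two energies exceeds $\sqrt n/4$. By Corollary 3.3, it exceeds $\sqrt n/(4\gamma)$ with bounded power.

### 5.2. Time complexity comparison

The table summarises the situation for bounded $\gamma$.

| Thermal model | Exact solution | $(1+\varepsilon)$-approximation |
|---|---|---|
| No walls | $O(n^3)$ (Benedikt et al. 2019) | not needed |
| Fixed number of walls | NP-hard already for one wall | polynomial in $N$ and $1/\varepsilon$ |
| Arbitrary network | NP-hard | $N^{O(1)}2^{O(\log^3(1/\varepsilon))}$; not fully polynomial under ETH |

Time-indexed methods depend polynomially on the length of the horizon, and a grid over the wall temperatures grows exponentially with $m$. The algorithm of Theorem 4.8 is polynomial in $m$ and in the logarithm of the horizon. Its polynomial has a high degree, and we have not implemented it or tested it on plant data.

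## 6. Conclusions

Heat stored in the walls invalidates the decomposition into idle periods, and it makes exact scheduling NP-hard. Nevertheless, for a linear network with one sufficiently strong heater in the chamber, the complete dynamics can be used in polynomial time to any fixed accuracy, provided $\gamma$ is bounded. Under ETH, the dependence on the accuracy must be superpolynomial. With unlimited power, the dominance of block-form schedules also survives in every network.

Three questions remain open. We do not know whether block-form schedules are exactly optimal for every finite heater satisfying (2); Theorem 4.2 gives only the factor $\gamma$. The exponents in Theorems 4.8 and 4.10 differ by roughly one logarithm. Finally, our proofs use linearity and a single heater, so they do not cover radiation, the bilinear term of Benedikt et al. (2019), or several heated zones.
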